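# Safe Autonomous Landing of Rocket-Like Vehicles Certified at the Initial Time: A Braking-Distance Path Governor

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the landing of a thrust-vectored vehicle inside a glideslope cone when safety is enforced only through the timing along a path. The existing guarantee, due to Santos, Reis, Oliveira and Silvestre, assumes four properties of the closed-loop solution. We keep their disturbance-free model and path following law, with total saturation level below gravity, and replace their governor by a closed-form one that needs none of the four. One inequality at the initial time certifies feasibility, safety, and bounds on the magnitude and direction of the commanded thrust. The vehicle then converges exponentially to upright rest at the landing site, except from a null set of closed-loop states. With parameters selected at the initial time and no prescribed thrust limit, every vehicle state inside the cone can be landed. The method also covers curved paths parameterized by altitude. For an upright, non-rotating start and given thrust limits, we determine, up to a boundary case, which states can be landed under arbitrarily tight gimbal and tilt limits by retuning the gains.

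## 1. Introduction

In the last phase of a powered descent, an underactuated vehicle must come to rest at the apex of a glideslope cone. The target lies on the boundary of the safe set, so the room for tracking errors vanishes at touchdown. Convex guidance treats this constraint together with thrust limits through onboard optimization [3]. Closed-form feedback avoids that computation, but must also account for the attitude dynamics.

Control barrier functions (CBFs) [4] and their exponential version (ECBFs) [5] enforce constraints through a quadratic program (QP). Under input bounds, feasibility can be secured with braking distances [4], [6], and explicit filters exist for integrator chains of any order [7]. Safety does not imply convergence, however: filtered systems can have limit cycles or unbounded solutions [8].

Reference governors act on the reference of a stabilized loop. Those based on dynamic safety margins are feasible by construction [9], [10]. Their convergence results typically need clearance: the target is an interior point in [10], and the path stays a positive distance from the boundary in the time governor of [11]. Neither holds at the apex of a cone.

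The closest work is that of Santos, Reis, Oliveira and Silvestre [1], who apply an ECBF to the fourth derivative of a path parameter $\gamma$. Their main result [1, Theorem 2] proves safety if, along the solution,

- **(H1)** the commanded thrust stays away from zero, and
- **(H2)** the attitude error never exceeds the glideslope angle.

For arrival it also assumes that

- **(H3)** $\gamma$ and its first three derivatives are bounded, and
- **(H4)** the governor switches finitely many times.

The vehicle then either converges to the site, or is switched off at a finite time with whatever tracking error remains. An initial-time test is given for (H2), conditional on (H1). Thrust constraints and more general paths are left as future work.

We retain the architecture of [1] and change the barrier. Our contributions are the following.

1. We give a path governor of any order $n\ge2$ with bounded reference acceleration. From admissible states its QP is always feasible, and with a descending nominal law it converges even to a boundary target (Lemma 1, Theorem 1).
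2. We prove a landing theorem without (H1)–(H4), for gains whose total saturation level is below gravity. It adds thrust command bounds and, outside a null set, exponential convergence with no residual error (Theorem 2). Parameters chosen at the initial time cover every state inside the cone (Corollary 1). For the governor of [1], the hypotheses cannot all be dropped (Proposition 1).
3. We treat curved paths parameterized by altitude (Corollary 2). For upright, non-rotating starts, we also enforce physical thrust, gimbal and tilt limits, under a condition that is sharp as the angular limits tend to zero (Theorem 3).

The model, the path following law and its Lyapunov function come from [1], which builds on [2]. Our barrier combines the recursion of [5], a braking distance as in [4], [6], [7], and the idea of placing a tracking Lyapunov function inside a barrier [12]. Here that function bounds only the *rate* at which the measured clearance can be lost. The bound holds for every progression and every attitude, and it vanishes at touchdown.

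### 1.1 Notation

Vectors are bold, and $\mathbf e_3$ is the third unit vector, which points down in the inertial frame. For a unit vector $\mathbf r$, let $\boldsymbol\Pi_{\mathbf r}=\mathbf I-\mathbf r\mathbf r^{\mathsf T}$. We write $x_+=\max\{x,0\}$ and $\boldsymbol\sigma(\mathbf x,s)=s\mathbf x/\sqrt{\|\mathbf x\|^2+s^2}$. Differential inequalities for locally Lipschitz signals hold almost everywhere.

## 2. Problem Formulation and Preliminaries

### 2.1 Control-oriented model

We use the model of [1], [2], with constant parameters:

$$
\dot{\mathbf p}_\delta=\mathbf v_\delta,\qquad
\dot{\mathbf v}_\delta=g\mathbf e_3+\bar u_3\mathbf r_3,\qquad
\dot{\mathbf r}_3=\boldsymbol\Omega\times\mathbf r_3,\qquad
\dot{\boldsymbol\Omega}=\boldsymbol\Gamma/j_\perp. \tag{1}
$$

Here $\mathbf p_\delta$ is the control point and $\mathbf r_3\in\mathbb S^2$ is the longitudinal axis. The angular velocity $\boldsymbol\Omega$ and torque $\boldsymbol\Gamma$ are orthogonal to $\mathbf r_3$. Let $m$ be the mass, $j_\perp$ the transverse inertia, $\ell$ the gimbal arm and $\delta=j_\perp/(m\ell)$. The body-frame thrust $\mathbf u$ has axial component $m(\bar u_3-\delta\|\boldsymbol\Omega\|^2)$ and a transverse part of norm $\|\boldsymbol\Gamma\|/\ell$. As in [1], $\mathbf u$ is unrestricted, except in Section 4.5.

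### 2.2 Smooth glideslope constraint

For a landing site $\mathbf p_L$, an angle $\theta\in(0,\pi/2)$ and $\epsilon>0$, the safe set is $\mathcal S=\{c\ge0\}$, where

$$
c(\mathbf p)=-\sin\theta\;\mathbf e_3^{\mathsf T}(\mathbf p-\mathbf p_L)
-\cos\theta\left(\sqrt{\|\boldsymbol\Pi_{\mathbf e_3}(\mathbf p-\mathbf p_L)\|^2+\epsilon^2}-\epsilon\right). \tag{2}
$$

The function $c$ is $1$-Lipschitz, $c(\mathbf p_L)=0$, and $c(\mathbf p-y\mathbf e_3)=c(\mathbf p)+y\sin\theta$.

### 2.3 Problem statement and solution strategy

**Problem 1.** Given a state with $c(\mathbf p_\delta(0))>0$, find a control that keeps $\mathbf p_\delta$ in $\mathcal S$ and *lands* the vehicle, meaning that

$$(\mathbf p_\delta,\mathbf v_\delta,\mathbf r_3,\boldsymbol\Omega)\to(\mathbf p_L,\mathbf 0,\mathbf e_3,\mathbf 0).$$

The tracking error determines a lowest safe altitude for the reference, which we view as a moving floor. Section 3 steers a scalar reference down to such a floor. Section 4 applies the result to (1).

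## 3. CBF-governed Path Following

Consider a pre-stabilized system driven by a scalar path coordinate $y$. The governor selects $y^{(n)}$, where $n\ge2$.

**Assumption 1.** There are measured, locally Lipschitz signals $f$ and $w$ such that $y>f$ implies safety, $w$ is nonnegative and nonincreasing, and $\dot f\le w$.

Fix a time constant $\tau>0$ and acceleration limits $a_-,a_+>0$. Define

$$
y_i=\left(1+\tau\tfrac{d}{dt}\right)^i y,\qquad q=y_{n-2},\qquad \alpha=\ddot q. \tag{3}
$$

Since $\alpha$ is affine in $y^{(n)}$ with slope $\tau^{n-2}$, we take it as the input. The margins, the closing speed and the barrier are

$$
b_i=y_i-f-i\tau w,\qquad s=w-\dot q,\qquad H=b_{n-2}-D(s), \tag{4}
$$

where

$$
D(s)=\begin{cases}\tau s,& s\le\tau a_+,\\[2pt] \dfrac{s^2}{2a_+}+\dfrac{\tau^2a_+}{2},& s\ge\tau a_+.\end{cases} \tag{5}
$$

Thus $D'(s)=\max\{\tau,s/a_+\}$ and $\tau s\le D(s)\le s^2/(2a_+)+\tau^2a_+/2$.

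**Definition 1.** A state is *admissible* if $H>0$, $b_i>0$ for $0\le i\le n-2$, and $\ddot y_i\in[-a_-,a_+]$ for $0\le i\le n-3$.

### 3.1 Braking-distance path governor

Given a continuous nominal input $\alpha_{\rm nom}$, consider the QP

$$
\min_\alpha\ (\alpha-\alpha_{\rm nom})^2\quad\text{s.t.}\quad D'(s)\alpha-s\ge-H/\tau,\qquad -a_-\le\alpha\le a_+. \tag{6}
$$

The governor is defined by

$$
\alpha=\min\big\{a_+,\max\{\alpha_{\rm nom},\alpha_s,-a_-\}\big\},\qquad \alpha_s=\frac{s-H/\tau}{D'(s)}. \tag{7}
$$

This solves (6) whenever (6) is feasible.

**Lemma 1.** Under Assumption 1, let a solution with the governor (7) start from an admissible state. As long as it exists, (6) is feasible and the state is admissible. Each of $H,b_0,\dots,b_{n-2}$ is at least $e^{-t/\tau}$ times its initial value, and

$$
-a_-\le\ddot y\le a_+,\qquad |y^{(2+k)}|\le 2^{k-1}(a_-+a_+)/\tau^k\quad(1\le k\le n-2). \tag{8}
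$$

*Proof.* While $H>0$, we have $\alpha_s\le s/D'(s)\le a_+$. Hence (6) is feasible and $\alpha\ge\alpha_s$. Since $\dot w\le0$,

$$
\dot H=\dot q-\dot f-\big((n-2)\tau+D'(s)\big)\dot w+D'(s)\alpha\ \ge\ w-\dot f-H/\tau. \tag{9}
$$

Therefore $H(t)\ge H(0)e^{-t/\tau}$, and $H$ never reaches zero. Next,

$$
\tau\dot b_{n-2}\ge-\tau s\ge-D(s)\ge-b_{n-2},\qquad \tau\dot b_i\ge b_{i+1}-b_i\quad(i<n-2).
$$

Downward induction gives the bounds on the $b_i$.

The accelerations satisfy $\tau\frac{d}{dt}\ddot y_i=\ddot y_{i+1}-\ddot y_i$, with $\ddot y_{n-2}=\alpha$. They therefore remain in $[-a_-,a_+]$. Finally,

$$\tau^ky^{(2+k)}=\sum_{i=0}^k(-1)^{k-i}\binom ki\ddot y_i.$$

The positive and negative coefficients each have total magnitude $2^{k-1}$, which gives (8). ∎

**Remark 1.** As $\tau\to0$, $H$ tends to $y-f-(w-\dot y)_+^2/(2a_+)$. If this quantity is positive and $-a_-<\ddot y<a_+$, the state is admissible for small $\tau$. If it is negative, every reference with $\ddot y\le a_+$ falls below the floor $f(0)+w(0)t$. The clearance requirement is thus asymptotically the weakest that Assumption 1 permits.

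For convergence, the nominal law must eventually ask for descent.

**Assumption 2.** There are $t_0\ge0$ and $\underline v>0$ such that, at every state and for all $t\ge t_0$,

$$\dot q+\tau\alpha_{\rm nom}\le-\underline v. \tag{10}$$

This is a condition on the formula for $\alpha_{\rm nom}$, so the designer can enforce it. Any law $\alpha_0$ satisfies it after the replacement

$$\alpha_{\rm nom}=\min\{\alpha_0,\ \psi(t)-(\dot q+\underline v)/\tau\}, \tag{11}$$

where $\psi\ge0$ is continuous and vanishes for $t\ge t_0$.

**Theorem 1.** Under Assumptions 1 and 2, consider a solution on $[0,\infty)$ with the governor (7), an admissible initial state, and $f\to0$. Let $w_\infty=\lim w$. Then

$$y\to y_\infty:=(n-1)\tau w_\infty+D(w_\infty),\qquad y^{(k)}\to0\quad(1\le k\le n), \tag{12}$$

and $\alpha=\alpha_s$ for all large $t$. If $w_\infty=0$ and $f\ge0$, there is a constant $C$ such that, for all large $t$,

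$$\left(1+\tau\tfrac d{dt}\right)^ny=f+n\tau w,\qquad |y^{(k)}|\le Cy\quad(1\le k\le n). \tag{13}$$

*Proof.* Put $G=H-\tau w$. Then

$$G=q-f-(n-1)\tau w-D(w-\dot q),\qquad \alpha_s=-\frac{\dot q+G/\tau}{D'(s)}. \tag{14}$$

By (9), $\tau\frac d{dt}(H+f)\ge\tau w+f-(H+f)$. Hence $\liminf G\ge0$. We repeatedly use $\ddot q\le\max\{\alpha_{\rm nom},\alpha_s,-a_-\}$. Fix an arbitrary $\varepsilon>0$.

*Step 1: $\limsup\dot q\le0$.* For large $t$, the inequality $\dot q\ge\varepsilon$ implies

$$\alpha_{\rm nom}\le-\underline v/\tau,\qquad \alpha_s\le-\varepsilon/\big(2D'(w(0))\big).$$

So $\ddot q$ is below a negative constant whenever $\dot q\ge\varepsilon$. It follows that eventually $\dot q\le\varepsilon$.

*Step 2: $\limsup q\le y_\infty$.* Choose $0<\vartheta\le\min\{\underline v/2,\varepsilon/(4\tau)\}$ with $D(w_\infty+\vartheta)<D(w_\infty)+\varepsilon/2$. For large $t$, the inequalities $q\ge y_\infty+\varepsilon$ and $\dot q\ge-\vartheta$ imply $G\ge\varepsilon/2$. They then give

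$$\alpha_{\rm nom}\le-\frac{\underline v}{2\tau},\qquad \alpha_s\le-\frac{\varepsilon}{4\tau D'(w(0)+\vartheta)},$$

so $\ddot q\le-k$ for a constant $k>0$. By Step 1 we may also assume $\dot q\le\sqrt{2k\varepsilon}$. On any interval that starts at a large time $t_1$ and on which $q\ge y_\infty+\varepsilon$,

$$\dot q(t)\le\max\{\sqrt{2k\varepsilon}-k(t-t_1),\,-\vartheta\}.$$

Such an interval is bounded, and $q$ rises by at most $\varepsilon$ on it. Hence eventually $q\le y_\infty+2\varepsilon$.

*Step 3: $\liminf q\ge y_\infty$.* For large $t$, (14) and $\liminf G\ge0$ show that $q\le y_\infty-\varepsilon$ implies $D(w-\dot q)\le D(w_\infty)-\varepsilon/2$. In that case

$$\dot q\ge w_\infty-D^{-1}\big(D(w_\infty)-\varepsilon/2\big)>0.$$

Hence eventually $q\ge y_\infty-\varepsilon$.

*Step 4: convergence of the derivatives.* We have $q\to y_\infty$ with $\ddot q$ bounded, so $\dot q\to0$ by Barbalat's lemma [13]. Then $G\to0$ and $\alpha_s\to0$, while $\limsup\alpha_{\rm nom}<0$. Thus eventually $\alpha=\alpha_s$. The stable filters $\tau\dot y_i=y_{i+1}-y_i$ now give $y_i\to y_\infty$ for all $0\le i\le n$, which is (12).

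*Step 5: the case $w_\infty=0$, $f\ge0$.* Eventually $D(s)=\tau s$. Then (4) and $\alpha=\alpha_s$ give

$$y_{n-1}=H+f+(n-1)\tau w,\qquad y_n=f+n\tau w.$$

By Lemma 1, $y_0,\dots,y_{n-1}$ are positive. The ratios $\varrho_i=y_{i+1}/y_i$ satisfy $0\le\varrho_{n-1}\le n/(n-1)$ and

$$\tau\dot\varrho_i=\varrho_i(\varrho_{i+1}-\varrho_i)\qquad(i\le n-2).$$

They are bounded, by downward induction. Each $y^{(k)}$ is a linear combination of $y_0,\dots,y_k$, so (13) follows. ∎

## 4. Application to Autonomous Rocket Landing

### 4.1 Nominal path generation

The vertical path of [1] can be written as

$$\mathbf p_d=\mathbf p_L-y\,\mathbf e_3,\qquad y=\tfrac12a_0(\gamma_f-\gamma)^2, \tag{15}$$

where $a_0>0$ is the nominal deceleration. We allow every $\gamma<\gamma_f$, so the reference may climb above its initial altitude.

On this domain, $(\gamma,\dot\gamma,\ddot\gamma,\gamma^{(3)})$ and $\mathbf Y=(y,\dot y,\ddot y,y^{(3)})$ are equivalent coordinates. Take $n=4$. Then $\alpha$ is affine in $\nu=\gamma^{(4)}$, with nonzero slope $-\tau^2a_0(\gamma_f-\gamma)$. Thus (6) is a least-deviation QP for $\nu$, the same input that is governed in [1].

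One time-invariant nominal law satisfying Assumption 2 is

$$\alpha_{\rm nom}=a_0-\frac1\tau\left(\dot q+\sqrt{2a_0q_++2a_0^2\tau^2}\right), \tag{16}$$

with $t_0=0$ and $\underline v=(\sqrt2-1)a_0\tau$. At admissible states of the progression $\gamma=t$, the bracket vanishes. So (16) reproduces the nominal progression of [1] until the governor first intervenes.

### 4.2 Nonlinear saturated path following control

We recall the law of [1], in which all gains are positive. Define

$$
\begin{aligned}
&\mathbf e_p=\mathbf p_\delta-\mathbf p_d,\qquad \mathbf e_v=\dot{\mathbf e}_p,\qquad \mathbf e_c=k_1(\mathbf e_p+\beta\mathbf e_v),\qquad
\dot{\mathbf e}_I=\beta\boldsymbol\sigma(\mathbf e_c,s_1)+\mathbf e_v,\\
&\boldsymbol\zeta=\boldsymbol\sigma(\mathbf e_c,s_1)+k_I\boldsymbol\sigma(\mathbf e_I,s_2)+k_2\boldsymbol\sigma(\dot{\mathbf e}_I,s_3),\qquad
\boldsymbol\xi=g\mathbf e_3-\ddot{\mathbf p}_d+\boldsymbol\zeta,\\
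&\mathbf r_d=\boldsymbol\xi/\|\boldsymbol\xi\|,\qquad \boldsymbol\Omega_d=\mathbf r_d\times\dot{\mathbf r}_d,\qquad \mathbf e_r=\mathbf r_d\times\mathbf r_3,\\
&\boldsymbol\Omega_c=-\frac{k_r}{h_r}\mathbf e_r+\frac{\|\boldsymbol\xi\|}{h_r}\mathbf r_3\times\dot{\mathbf e}_I+\boldsymbol\Pi_{\mathbf r_3}\boldsymbol\Omega_d,\qquad \mathbf e_\Omega=\boldsymbol\Omega-\boldsymbol\Omega_c.
\end{aligned}\tag{17}
$$

The commanded thrust acceleration is $-\boldsymbol\xi$, and the inputs are

$$\bar u_3=-\boldsymbol\xi^{\mathsf T}\mathbf r_3,\qquad
\frac{\boldsymbol\Gamma}{j_\perp}=-\frac{k_\Omega}{h_\Omega}\mathbf e_\Omega-\frac{h_r}{h_\Omega}\mathbf e_r+\boldsymbol\Pi_{\mathbf r_3}\dot{\boldsymbol\Omega}_c. \tag{18}$$

The associated Lyapunov function is

$$
\begin{aligned}
V={}&\frac{s_1}{k_1}\Big(\sqrt{\|\mathbf e_c\|^2+s_1^2}-s_1\Big)+\frac12\|\mathbf e_v\|^2+k_Is_2\Big(\sqrt{\|\mathbf e_I\|^2+s_2^2}-s_2\Big)\\
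&+h_r(1-\mathbf r_d^{\mathsf T}\mathbf r_3)+\frac{h_\Omega}2\|\mathbf e_\Omega\|^2.
\end{aligned}\tag{19}
$$

It is a function of the closed-loop state $(\mathbf p_\delta,\mathbf v_\delta,\mathbf r_3,\boldsymbol\Omega,\mathbf e_I,\mathbf Y)$ and does not involve $\nu$.

**Lemma 2** (essentially [1, Proposition 1]). If $t\mapsto\mathbf p_d$ is of class $\mathcal C^4$ and $\boldsymbol\xi\ne\mathbf 0$, then

$$\dot V=-\beta\|\boldsymbol\sigma(\mathbf e_c,s_1)\|^2-k_2\dot{\mathbf e}_I^{\mathsf T}\boldsymbol\sigma(\dot{\mathbf e}_I,s_3)-k_r\|\mathbf e_r\|^2-k_\Omega\|\mathbf e_\Omega\|^2\le0. \tag{20}$$

Suppose also that, on $[0,\infty)$, the signals $\ddot{\mathbf p}_d$, $\mathbf p_d^{(3)}$ and $1/\|\boldsymbol\xi\|$ are bounded. Then $\mathbf e_p,\mathbf e_v,\mathbf e_I,\mathbf e_r,\mathbf e_\Omega\to\mathbf 0$. In particular, $V$ tends to $0$ or to $2h_r$.

*Proof.* See Appendix A. ∎

### 4.3 CBF-based path governor for a glideslope constraint

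**Assumption 3.** The gains and the limit $a_-$ satisfy

$$\bar\zeta:=s_1+k_Is_2+k_2s_3<g,\qquad 0<a_-<g-\bar\zeta. \tag{21}$$

The nominal law is continuous, is locally Lipschitz in the state (locally uniformly in time), and satisfies Assumption 2.

The experimental and simulation gains of [1] give $\bar\zeta=7.9$ and $4.9\ \mathrm{m/s^2}$, so both are covered. We choose

$$f=\frac{\big(-c(\mathbf p_L+\mathbf e_p)\big)_+}{\sin\theta},\qquad w=\frac{\sqrt{2V}}{\sin\theta}. \tag{22}$$

**Theorem 2.** Consider (1) with the path (15), the law (18), and the governor (7) with $n=4$ and (22). Under Assumption 3, the following hold for every admissible initial state.

**(i)** There is a unique solution on $[0,\infty)$. At all times, the QP is feasible, $\gamma<\gamma_f$, and $c(\mathbf p_\delta)>0$.

**(ii)** At all times,

$$g-a_--\bar\zeta\le\|\boldsymbol\xi\|\le g+a_++\bar\zeta,\qquad \angle(\boldsymbol\xi,\mathbf e_3)\le\arcsin\frac{\bar\zeta}{g-a_-}. \tag{23}$$

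**(iii)** The parameter $\gamma$ and its first four derivatives are bounded, and $\alpha=\alpha_s$ after a finite time.

**(iv)** Either $(\gamma,\mathbf p_\delta,\mathbf v_\delta,\mathbf r_3,\boldsymbol\Omega,\mathbf u)$ converges exponentially to $(\gamma_f,\mathbf p_L,\mathbf 0,\mathbf e_3,\mathbf 0,-mg\mathbf e_3)$, or $\mathbf r_3\to-\mathbf e_3$. The second case occurs only for a null set of closed-loop initial states, and never if $V(0)<2h_r$.

Moreover, suppose that $y(0)$ and $\dot y(0)$ equal the vehicle's height above the site and its climb rate, that $0\le\ddot y(0)\le a_+$, and that $y^{(3)}(0)=0$. Then the initial state is admissible if

$$|\dot y(0)|+\frac{\sqrt{2V(0)}}{\sin\theta}+2\tau a_+<\sqrt{\frac{2a_+\,c(\mathbf p_\delta(0))}{\sin\theta}}. \tag{24}$$

*Proof.* (i), (ii). We have $1-\mathbf r_d^{\mathsf T}\mathbf r_3=\|\mathbf r_d-\mathbf r_3\|^2/2$ and

$$\sqrt{\|\mathbf x\|^2+s_i^2}-s_i=\frac{\|\mathbf x\|^2}{\sqrt{\|\mathbf x\|^2+s_i^2}+s_i}.$$

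So $\sqrt V$ is the norm of a smooth vector function of the state. The closed loop is therefore locally Lipschitz on $\{y>0,\ \boldsymbol\xi\ne\mathbf 0\}$. Consider its maximal solution in that domain.

By (20), $w$ is nonincreasing. Since $c$ is $1$-Lipschitz, $\dot f\le\|\mathbf e_v\|/\sin\theta\le w$. Also,

$$c(\mathbf p_\delta)=y\sin\theta+c(\mathbf p_L+\mathbf e_p)\ge(y-f)\sin\theta.$$

Thus Assumption 1 holds. Lemma 1 gives feasibility, $c(\mathbf p_\delta)>0$, and $y\ge b_0(0)e^{-t/\tau}$. It also gives (23), because $\boldsymbol\xi=(g+\ddot y)\mathbf e_3+\boldsymbol\zeta$ and $\|\boldsymbol\zeta\|\le\bar\zeta$.

On bounded time intervals, (8) bounds $\mathbf Y$, and $V\le V(0)$ bounds the errors. Both $y$ and $\|\boldsymbol\xi\|$ stay away from zero, so $\boldsymbol\Omega_c$ and $\boldsymbol\Omega$ are bounded too. The solution stays in a compact subset of the domain on each such interval, and is therefore global.

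(iii), (iv). By (8) and (23), Lemma 2 applies and gives $f\to0$. Theorem 1 then gives (12) and eventually $\alpha=\alpha_s$. In particular, $\mathbf r_d\to\mathbf e_3$.

If $V\to2h_r$, then $V(0)\ge2h_r$, $\mathbf r_3\to-\mathbf e_3$, and $y_\infty>0$. Hence $\gamma=\gamma_f-\sqrt{2y/a_0}$ and its first four derivatives are bounded. Appendix B shows that these initial states form a null set.

If $V\to0$, then $y_\infty=0$. Appendix B shows that the errors, and hence $f$ and $w$, decay exponentially. By (13), so do $y,\dots,y^{(4)}$. For $1\le k\le4$, the derivative $(\sqrt y)^{(k)}$ equals $\sqrt y$ times a polynomial in the ratios $y^{(i)}/y$, $i\le k$. These ratios are bounded by (13). Thus $\gamma_f-\gamma$ and its first four derivatives decay exponentially. The remaining limits follow from (17) and (18).

It remains to check the test (24). Under the stated initialization, $\mathbf e_p(0)$ is horizontal, so $b_0(0)=c(\mathbf p_\delta(0))/\sin\theta$. Put $\bar s=|\dot y(0)|+w(0)$. At $t=0$ we have $s\le\bar s$ and $b_i\ge b_0-i\tau\bar s$ for $i=1,2$. Therefore

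$$\min\{b_0,b_1,b_2,H\}\ge b_0-2\tau\bar s-\frac{\bar s^2}{2a_+}-\frac{\tau^2a_+}2\ge b_0-\frac{(\bar s+2\tau a_+)^2}{2a_+}>0.$$

Finally, $\ddot y_1(0)=\ddot y(0)\in[0,a_+]$. ∎

**Corollary 1.** Under Assumption 3, take any vehicle state with $c(\mathbf p_\delta(0))>0$, whatever its velocity, attitude and angular velocity. One can select the initial controller state and $h_r,a_+,\tau$ so that the vehicle lands exponentially without leaving $\mathcal S$.

*Proof.* Initialize $\mathbf Y$ as in Theorem 2, with any fixed $\ddot y(0)\ge0$. Choose $\mathbf e_I(0)$ so that $\mathbf r_d(0)\ne-\mathbf r_3(0)$. This is possible because $\boldsymbol\xi(0)$ ranges over an open set as $\mathbf e_I(0)$ varies.

As $h_r\to\infty$, $\boldsymbol\Omega_c(0)$ stays bounded, so $V(0)/h_r\to1-\mathbf r_d(0)^{\mathsf T}\mathbf r_3(0)<2$. Fix $h_r$ with $V(0)<2h_r$. Since $V(0)$ does not depend on $a_+$ or $\tau$, (24) holds once $a_+$ is taken large and then $\tau$ small. ∎

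**Remark 2 (other governors as nominal laws).** Suppose a locally Lipschitz law for $\nu$ produces a solution on $[0,T]$ with $y>0$, $c(\mathbf p_\delta)>0$ and $\ddot y>-a_-$. For example, it may be the governor of [1], modified away from that solution to remove its singularities. Choose $a_+$ so that $\ddot y<a_+$ and $y-f>(w-\dot y)_+^2/(2a_+)$ on $[0,T]$. As $\tau\to0$, the corresponding input $\alpha_0$ tends to $\ddot y$ and $\alpha_s\to-\infty$, uniformly on $[0,T]$. For small $\tau$, and $\psi$ large on $[0,T]$ in (11), our governor therefore reproduces that solution exactly. Theorem 2 then covers its continuation.

The next result explains why the governor of [1] has to be changed.

**Proposition 1.** For the governor of [1], there are allowed gains and an upright initial state on the axis of the cone, with $c(\mathbf p_\delta(0))>0$ and $V(0)=0$, for which either $\boldsymbol\xi$ vanishes above the landing site or the vehicle never lands.

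*Proof.* See Appendix C. ∎

### 4.4 Curved paths

Let $\mathbf p_d(y)=\mathbf p_L-y\mathbf e_3+\boldsymbol\pi(y)$. Assume that $\boldsymbol\pi$ is horizontal, smooth on $[0,\infty)$, zero at $0$, and constant for large $y$. Assume also that $c(\mathbf p_d(y))>0$ for $y>0$. By (2), the ratio $c(\mathbf p_d(y))/y$ tends to $\sin\theta$ both at $0$ and at $\infty$. Its infimum $\kappa$ is therefore positive.

**Corollary 2.** For this path, replace (22) by $f=\|\mathbf e_p\|/\kappa$ and $w=\sqrt{2V}/\kappa$. Suppose Assumption 3 holds and the nominal law is clipped so that $-\bar v\le\dot q+\tau\alpha_{\rm nom}\le-\underline v$ at all times. Consider admissible initial states with $w(0)\le\bar v$ and $|\dot y_i(0)|\le\bar v$ for $i=0,1,2$. Then (i), (iii) and (iv) of Theorem 2 hold. Moreover, $|\dot y|\le\bar v$, $\mathbf e_3^{\mathsf T}\boldsymbol\xi\ge g-a_--\bar\zeta$, and

$$\|\boldsymbol\xi-(g+\ddot y)\mathbf e_3\|\le\bar\zeta+\max\{a_-,a_+\}\sup\|\boldsymbol\pi'\|+\bar v^2\sup\|\boldsymbol\pi''\|.$$

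*Proof.* We have $c(\mathbf p_\delta)\ge\kappa(y-f)$ and $\dot f\le w$, so Lemma 1 applies. If $\dot q>\bar v$, then $s<0$, so $\alpha_s$, $\alpha_{\rm nom}$ and $\alpha$ are negative. If $\dot q<-\bar v$, then $\alpha_{\rm nom}$ and $\alpha$ are positive. Hence $|\dot q|\le\bar v$, and the filters (3) give $|\dot y|\le\bar v$.

The bounds on $\boldsymbol\xi$ follow from

$$\boldsymbol\xi=(g+\ddot y)\mathbf e_3-\boldsymbol\pi'\ddot y-\boldsymbol\pi''\dot y^2+\boldsymbol\zeta.$$

The derivatives $\ddot{\mathbf p}_d$ and $\mathbf p_d^{(3)}$ are bounded, so the rest of the proof of Theorem 2 applies unchanged. ∎

If the path starts at the vehicle, then $f(0)=0$. By Remark 1, any velocity and attitude are then admissible for large $a_+$ and small $\tau$, provided $\ddot y(0)>-a_-$.

### 4.5 Thrust, gimbal and tilt limits

The bounds (23) concern the command. We now constrain the physical input and attitude:

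$$T_{\min}\le\|\mathbf u\|\le T_{\max},\qquad \angle(\mathbf u,-\mathbf e_3)\le\phi,\qquad \angle(\mathbf r_3,\mathbf e_3)\le\phi, \tag{25}$$

where $0\le T_{\min}<mg<T_{\max}$. Let $\bar a=T_{\max}/m-g$. The least clearance under vertical full thrust is

$$c_*=\min_{t\ge0}c\big(\mathbf p_\delta(0)+t\,\mathbf v_\delta(0)-\tfrac12\bar a t^2\mathbf e_3\big).$$

**Theorem 3.** Let $\mathbf r_3(0)=\mathbf e_3$ and $\boldsymbol\Omega(0)=\mathbf 0$.

**(i)** If $c_*>0$, then for every $\phi>0$ there are gains, governor parameters and a time $t_1$ with the following property. Apply (18) on the path (15), with $\ddot y=a_+$ on $[0,t_1]$ and the governor (7) afterwards. Then the vehicle lands exponentially, stays in $\mathcal S$, and satisfies (25) at all times.

**(ii)** If $c_*<0$, then for all sufficiently small $\phi$ no input of (1) satisfying (25) keeps the vehicle in $\mathcal S$.

*Proof.* (i) Choose $a_+\in(0,\bar a)$ so that the parabola defining $c_*$, with $a_+$ in place of $\bar a$, still has positive clearance. Fix $a_-\in(0,g-T_{\min}/m)$, any $\tau>0$, and the nominal law (16). Initialize $\mathbf Y$ as in Theorem 2 with $\ddot y(0)=a_+$, and set $\mathbf e_I(0)=\mathbf 0$.

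We use a low-gain scaling, a standard device for saturated systems [14]. Starting from any gains, multiply $k_1,s_1,k_I,k_2$ by a small $\eta>0$, and divide $k_r,h_r,k_\Omega,h_\Omega$ by $\eta$. Then $\bar\zeta=O(\eta)$, so (21) holds. Since $\boldsymbol\sigma(\eta\mathbf x,\eta s)=\eta\boldsymbol\sigma(\mathbf x,s)$, the first and second partial derivatives of $\boldsymbol\zeta$ with respect to $(\mathbf e_p,\mathbf e_v,\mathbf e_I)$ are globally $O(\eta)$. Note that $\mathbf r_d$ is the normalization of $\mathbf e_3+\boldsymbol\zeta/(g+\ddot y)$.

*Reaching an admissible state.* At $t=0$, the vectors $\mathbf r_d-\mathbf e_3$, $\boldsymbol\Omega_d$ and $\boldsymbol\Omega_c$ are $O(\eta)$. Hence $V(0)=\frac12\|\mathbf e_v(0)\|^2+O(\eta)$, which is below $2h_r$ for small $\eta$.

While $\ddot y=a_+$, (20) bounds $w$ independently of $\eta$. So $f$ grows at most linearly, whereas $y$ is positive and grows quadratically. The state is therefore admissible at some time $t_1$ independent of $\eta$. From $t_1$ on, Theorem 2 gives safety and exponential landing. The bounds (8) hold throughout.

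*Uniform estimates.* The following bounds are uniform in $t\ge0$. From $V\le V(0)=O(1)$,

$$\mathbf e_v=O(1),\qquad \mathbf r_3-\mathbf r_d=O(\sqrt\eta),\qquad \mathbf e_\Omega=O(\sqrt\eta).$$

Thus $\dot{\mathbf e}_I=O(1)$ and $\dot{\mathbf e}_v=-\boldsymbol\zeta+\boldsymbol\Pi_{\mathbf r_3}\boldsymbol\xi=O(\sqrt\eta)$. With (8), this gives $\dot{\boldsymbol\zeta},\dot{\mathbf r}_d=O(\eta)$, and then $\boldsymbol\Omega_c,\boldsymbol\Omega,\dot{\mathbf e}_r=O(\sqrt\eta)$.

Differentiating once more gives $\ddot{\mathbf e}_v,\ddot{\mathbf e}_I=O(1)$, so $\ddot{\boldsymbol\zeta},\ddot{\mathbf r}_d=O(\eta)$. By (17) and (18), $\dot{\boldsymbol\Omega}_c$ and $\boldsymbol\Gamma$ are $O(\sqrt\eta)$. Consequently,

$$\mathbf u=-m(g+\ddot y)\mathbf e_3+O(\sqrt\eta),\qquad \mathbf r_3=\mathbf e_3+O(\sqrt\eta).$$

The interval $[m(g-a_-),m(g+a_+)]$ lies strictly between $T_{\min}$ and $T_{\max}$, so (25) holds for small $\eta$. Finally, $\dot{\mathbf e}_v=O(\sqrt\eta)$ keeps $\mathbf p_\delta$ within $O(\sqrt\eta)$ of the chosen parabola on $[0,t_1]$. The vehicle is therefore safe on that interval too.

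(ii) Let $t_*$ attain $c_*$, and take $\phi<\pi/2$. Since $\bar u_3\ge-T_{\max}/m$ and $0\le\mathbf e_3^{\mathsf T}\mathbf r_3\le1$, the upward acceleration is at most $\bar a$. Since $\|\dot{\boldsymbol\Omega}\|\le\ell T_{\max}/j_\perp$, the quantity $|\bar u_3|$ is bounded on $[0,t_*]$, independently of the input and of $\phi$. The horizontal acceleration is thus $O(\phi)$ there. As $c$ is $1$-Lipschitz and increases with altitude, $c(\mathbf p_\delta(t_*))\le c_*+O(\phi)$. This is negative for small $\phi$. ∎

## 5. Conclusions

A braking-distance barrier, driven by the Lyapunov bound on the velocity error, replaces the four trajectory hypotheses of [1] by conditions checked before the descent. The governor remains explicit and acts only on the highest derivative of the path parameter. It also bounds the commanded thrust and, outside a null set, gives exponential convergence to the apex of the cone.

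The results concern the model (1), with constant mass and no disturbances, and we report no simulations or experiments. The required $a_+$ grows with $V(0)$, and large attitude errors may call for reversed thrust, which the model allows. Physical limits are guaranteed only for upright, non-rotating starts, with gains that may make the descent slow. Propellant budgets and physical limits for general initial attitudes remain open.

## References

[1] P. Santos, J. Reis, P. Oliveira and C. Silvestre, "Safe autonomous landing of rocket-like vehicles: A CBF-governed path following approach," arXiv:2611.41698, 2026.

[2] P. Santos, J. Reis, P. Oliveira and C. Silvestre, "QuadRocket: An aerial robotic testbed for adaptive thrust-vector control of rocket-like vehicles," arXiv:2607.02474, 2026.

[3] B. Açıkmeşe and S. R. Ploen, "Convex programming approach to powered descent guidance for Mars landing," *J. Guid. Control Dyn.*, vol. 30, 2007.

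[4] A. D. Ames, X. Xu, J. W. Grizzle and P. Tabuada, "Control barrier function based quadratic programs for safety critical systems," *IEEE Trans. Autom. Control*, vol. 62, 2017.

[5] Q. Nguyen and K. Sreenath, "Exponential control barrier functions for enforcing high relative-degree safety-critical constraints," *Proc. American Control Conf.*, 2016.

[6] J. Breeden and D. Panagou, "High relative degree control barrier functions under input constraints," arXiv:2106.10345, 2021.

[7] P. A. Fisher and A. M. Annaswamy, "Analytical construction of CBF-based safety filters for simultaneous state and input constraints (extended version)," arXiv:2409.19352, 2024.

[8] P. Mestres, Y. Chen, E. Dall'Anese and J. Cortés, "Control barrier function-based safety filters: Characterization of undesired equilibria, unbounded trajectories, and limit cycles," arXiv:2501.09289, 2025.

[9] V. Freire and M. M. Nicotra, "Using dynamic safety margins as control barrier functions," arXiv:2404.01445, 2024.

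[10] S. Nakano, E. Garone and G. Notomista, "Optimization-free constrained control with guaranteed recursive feasibility: A CBF-based reference governor approach," arXiv:2604.04001, 2026.

[11] Ö. Arslan, "Time governors for safe path-following control," arXiv:2212.01444, 2022.

[12] T. G. Molnar, R. K. Cosner, A. W. Singletary, W. Ubellacker and A. D. Ames, "Model-free safety-critical control for robotic systems," *IEEE Robot. Autom. Lett.*, vol. 7, 2022.

[13] H. K. Khalil, *Nonlinear Systems*, 3rd ed., Prentice Hall, 2002.

[14] Z. Lin and A. Saberi, "Semi-global exponential stabilization of linear systems subject to 'input saturation' via linear feedbacks," *Syst. Control Lett.*, vol. 21, 1993.

## Appendix A. Proof of Lemma 2

We follow the argument of [1]. From (1), (17) and (18),

$$\dot{\mathbf e}_v=-\boldsymbol\zeta+\boldsymbol\Pi_{\mathbf r_3}\boldsymbol\xi,\qquad
\dot{\mathbf e}_\Omega=-\frac{k_\Omega}{h_\Omega}\mathbf e_\Omega-\frac{h_r}{h_\Omega}\mathbf e_r-\mathbf r_3\dot{\mathbf r}_3^{\mathsf T}\mathbf e_\Omega. \tag{26}$$

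The derivative of the first line of (19) equals the first two terms of (20) plus $\dot{\mathbf e}_I^{\mathsf T}\boldsymbol\Pi_{\mathbf r_3}\boldsymbol\xi$. Since $\mathbf e_r\times\mathbf r_3=-\boldsymbol\Pi_{\mathbf r_3}\mathbf r_d$, the attitude term has derivative

$$h_r\mathbf e_r^{\mathsf T}(\boldsymbol\Omega-\boldsymbol\Omega_d)=-k_r\|\mathbf e_r\|^2-\dot{\mathbf e}_I^{\mathsf T}\boldsymbol\Pi_{\mathbf r_3}\boldsymbol\xi+h_r\mathbf e_r^{\mathsf T}\mathbf e_\Omega.$$

The last term of (19) has derivative $-k_\Omega\|\mathbf e_\Omega\|^2-h_r\mathbf e_r^{\mathsf T}\mathbf e_\Omega$, because $\mathbf e_\Omega\perp\mathbf r_3$. Adding the three expressions proves (20).

Under the additional hypotheses, $V\le V(0)$ bounds all errors. It follows successively that $\dot{\mathbf e}_v$, $\dot{\boldsymbol\xi}$, $\boldsymbol\Omega_c$, $\boldsymbol\Omega$, $\dot{\mathbf e}_r$, $\dot{\mathbf e}_\Omega$ and $\ddot{\mathbf e}_v$ are bounded. Barbalat's lemma gives $\dot V\to0$, so $\mathbf e_c,\dot{\mathbf e}_I,\mathbf e_r,\mathbf e_\Omega\to\mathbf 0$. Hence $\mathbf e_v,\mathbf e_p\to\mathbf 0$. A second application gives $\dot{\mathbf e}_v\to\mathbf 0$. By (26), $\boldsymbol\zeta\to\mathbf 0$, and so $\mathbf e_I\to\mathbf 0$. Finally, $\mathbf e_r\to\mathbf 0$ and continuity imply that $\mathbf r_d^{\mathsf T}\mathbf r_3$ tends to $1$ or to $-1$. ∎

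## Appendix B. Completion of the Proof of Theorem 2

*Linearization.* There are two possible limit states. In both, the errors vanish and $\mathbf Y=\mathbf Y_*=(y_\infty,0,0,0)$, with $\mathbf r_3=\pm\mathbf e_3$ and the corresponding value of $y_\infty$. Let $\mathbf e\in\mathbb R^{13}$ collect $\mathbf e_p,\mathbf e_v,\mathbf e_I$ and the horizontal components of $\mathbf e_r,\mathbf e_\Omega$. Near either limit, $(\mathbf e,\mathbf Y)$ are smooth coordinates. By (17) and (26),

$$\dot{\mathbf e}=\mathbf E_\pm(\mathbf e,\mathbf Y),\qquad \mathbf E_\pm(\mathbf 0,\mathbf Y)=\mathbf 0,$$

with $\mathbf E_\pm$ smooth. Let $\mathbf A_\pm=\partial_{\mathbf e}\mathbf E_\pm(\mathbf 0,\mathbf Y_*)$. The quadratic part of $V$ is

$$Q_\pm=\tfrac12\left(\|\mathbf e_c\|^2/k_1+\|\mathbf e_v\|^2+k_I\|\mathbf e_I\|^2\pm h_r\|\mathbf e_r\|^2+h_\Omega\|\mathbf e_\Omega\|^2\right).$$

Take the quadratic terms of (20) for the constant reference $\mathbf Y_*$. Along $\dot{\mathbf e}=\mathbf A_\pm\mathbf e$, they give

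$$\dot Q_\pm=-\beta\|\mathbf e_c\|^2-k_2\|\beta\mathbf e_c+\mathbf e_v\|^2-k_r\|\mathbf e_r\|^2-k_\Omega\|\mathbf e_\Omega\|^2.$$

If this vanishes identically along a solution, then $\mathbf e_c,\mathbf e_v,\mathbf e_r,\mathbf e_\Omega$ vanish. The linearization of (26) then reads $\mathbf 0=-k_I\mathbf e_I$, so the solution is zero.

By LaSalle's theorem [13], $\mathbf A_+$ is Hurwitz. The matrix $\mathbf A_-$ has no eigenvalue on the imaginary axis, since $Q_-$ would be constant along a nonzero periodic or constant solution. It is not Hurwitz, since $Q_-$ is nonincreasing and takes negative values. It therefore has a nontrivial unstable subspace.

*Exponential decay.* If $V\to0$, then $(\mathbf e,\mathbf Y)\to(\mathbf 0,\mathbf Y_*)$, so $\dot{\mathbf e}=(\mathbf A_++o(1))\mathbf e$. A quadratic Lyapunov function for $\mathbf A_+$ shows that $\mathbf e$ decays exponentially. Both $f$ and $w$ are $O(\|\mathbf e\|)$.

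*The null set.* Near the inverted limit and for $t\ge t_0$, (10) gives $\alpha=\alpha_s$, so the closed loop is autonomous there. At that limit, $w$ is smooth with zero differential, because $V=2h_r>0$ is a critical value attained at that point. With $d=D'(w_\infty)$, (14) gives

$$\alpha_s=-\frac{(q-y_\infty)+(\tau+d)\dot q-f}{\tau d}+R_0.$$

Since $D'$ is Lipschitz and the numerator in (14) vanishes at the limit, the Lipschitz constant of $R_0$ tends to zero on shrinking neighborhoods. Without $f$ and $R_0$, the $\mathbf Y$-equation is linear with characteristic polynomial proportional to $(1+\tau\lambda)^3(1+d\lambda)$. Its matrix $\mathbf A_Y$ is therefore Hurwitz.

For $\vartheta>0$, put $\mathbf X=(\mathbf e,\vartheta(\mathbf Y-\mathbf Y_*))$. Then

$$\dot{\mathbf X}=\mathbf M\mathbf X+\mathbf R(\mathbf X),\qquad \mathbf M=\operatorname{diag}(\mathbf A_-,\mathbf A_Y).$$

The term $f$ depends only on $\mathbf e$, so it contributes $O(\vartheta)$ to the Lipschitz constant of $\mathbf R$. That constant can thus be made arbitrarily small by choosing first $\vartheta$ and then a small closed ball $\mathcal B$ about the origin.

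As $\mathbf M$ is hyperbolic, there is a symmetric $\mathbf P$, positive definite on the unstable subspace $\mathcal U\ne\{\mathbf 0\}$, with $\mathbf M^{\mathsf T}\mathbf P+\mathbf P\mathbf M\succ0$. The difference $\boldsymbol\Delta$ of two solutions in $\mathcal B$ then satisfies

$$\tfrac d{dt}\boldsymbol\Delta^{\mathsf T}\mathbf P\boldsymbol\Delta\ge k\|\boldsymbol\Delta\|^2$$

for some $k>0$. If $\boldsymbol\Delta$ starts in $\mathcal U\setminus\{\mathbf 0\}$, this quadratic form grows without bound, so the two solutions cannot both remain in $\mathcal B$.

Let $\mathcal N$ be the closed set of points whose forward orbits stay in $\mathcal B$. It meets each translate of $\mathcal U$ at most once, so it is null by Fubini's theorem. Every solution converging to the inverted limit lies in $\mathcal N$ at some integer time $j\ge t_0$. The flow maps from time $0$ to time $j$ are locally bi-Lipschitz. The corresponding initial states therefore lie in a countable union of null sets. ∎

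## Appendix C. Proof of Proposition 1

Start upright and non-rotating on the axis, at height $50a_0$, descending vertically at speed $10a_0$, with $\mathbf e_I(0)=\mathbf 0$. The initialization of [1] gives $\gamma_f=10$, $(\gamma,\dot\gamma,\ddot\gamma,\gamma^{(3)})(0)=(0,1,0,0)$ and $V(0)=0$. Put $x=10-\gamma$. While $\boldsymbol\xi\ne\mathbf 0$, the errors remain zero, so

$$c(\mathbf p_\delta)=\tfrac12a_0x^2\sin\theta,\qquad \boldsymbol\xi=\big(g+\tfrac12a_0(x^2)''\big)\mathbf e_3,$$

where primes denote time derivatives.

Use scaling factors $2$ and floor levels $1$ in [1, Algorithm 1]. The four ratios tested there are $20/100$, $18/80$, $16/62$ and $14/46$. All are below $1/2$, so every pole equals $-1$, and the ECBF condition is $(1+\frac d{dt})^4x^2\ge0$. The governor of [1] becomes

$$x^{(4)}=\max\{-\nu_{\rm nom},\Phi\},\qquad
\Phi=-\frac{8\dot x\,x^{(3)}+6\ddot x^2+4(x^2)'''+6(x^2)''+4(x^2)'+x^2}{2x},$$

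where $\nu_{\rm nom}=-\mathbf k_\gamma^{\mathsf T}(\dot\gamma-1,\ddot\gamma,\gamma^{(3)})$. This equation does not involve $a_0$. The ECBF recursion gives $x^2\ge100e^{-t}$.

First take $\mathbf k_\gamma=\mathbf 0$. Then $x^{(4)}\ge0$, so $x^{(3)}\ge0$, $\ddot x\ge0$ and $\dot x\ge-1$. Along $x=10-t$, the ECBF expression equals $(x-6)(x-2)$, which is negative just after $t=4$. Hence $x^{(3)}$ becomes positive, and it is nondecreasing. While $\dot x\le1$, we have $0\le x^{(4)}\le C(1+\ddot x+x^{(3)})$ on bounded intervals. The solution therefore exists until $\dot x$ reaches $1$, at some finite time $t_1$.

Now take the Hurwitz gain $\mathbf k_\gamma=(\varepsilon^3,3\varepsilon^2,3\varepsilon)$. By continuous dependence, $\dot x(t_1)>0$ for small $\varepsilon>0$. If $(x^2)''\ge0$ on the rest of the maximal solution, the altitude increases from $t_1$ on and the vehicle never lands. Otherwise, $(x^2)''<0$ at some later time. For large $a_0$, the quantity $g+\frac12a_0(x^2)''$ then reaches zero while $x>0$, so $\boldsymbol\xi$ vanishes above the site. ∎
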